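# Vanishing Step Sizes Replace Online Exploration in Data-Driven Policy Gradient for the LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study indirect on-policy policy gradient for the linear quadratic regulator (LQR) with Gaussian noise, when the dithering signal is switched off after a finite initial phase. We show that decaying step sizes make the method excite the plant by itself. The result needs a stabilizing initial gain and covers every plant with $A\neq0$ and no zero column in $B$. With several inputs, the gain is updated one row at a time. For step sizes $\gamma t^{-\kappa}$ with $0<\kappa<1$, the smallest eigenvalue of the data matrix grows at least like $t^{\kappa/2}$ and the regret is at most $T^{1-\kappa/2}$, up to logarithmic factors. This holds on an event whose probability tends to one with the length of the initial phase. Step sizes $\gamma t^{-1}\log^2t$ give regret $\sqrt T$ in the same sense. For almost every scalar plant, the exponents $\kappa/2$ and $1-\kappa/2$ are attained along subsequences. For almost every scalar plant, certainty equivalence and small constant step sizes either fail to converge to the optimal gain or incur regret $T^{1-o(1)}$ along a subsequence.

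## 1. Introduction

An adaptive controller learns from data that it generates itself. Under a fixed feedback $u=Kx$, these data reveal the closed-loop matrix $A+BK$ but not $A$ and $B$ separately, whereas the gradient of the LQR cost depends on $B$. Data-driven policy gradient (PG) methods therefore add a probing signal to the input, and pay for it in control performance. We ask whether this signal is needed.

### Excitation in data-driven policy gradient

Policy gradient converges globally for a known plant [1]. Indirect methods evaluate the gradient at a least-squares model that is updated online. The on-policy schemes of [2, 3, 4] all use a probing signal.

Our starting point is the work of Song, Weissmann, Staudigl and Iannelli [5]. They view the indirect method as stochastic gradient descent with a random bias and step sizes of order $t^{-\kappa}$. They obtain an expected optimality gap $O(t^{-1/2})$ on an event of high probability. Their analysis uses a dither of constant variance, which costs linear regret. It also assumes persistency of excitation, whose verification for on-policy data is left open. In [2, 5], the benefit of small steps over certainty equivalence is that they keep the time-varying loop stable.

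### Adaptive control and the closed-loop identification problem

Without excitation, a wrong model can explain the data generated by its own optimal gain, and this gain is in general suboptimal [6, 7]. Related incomplete-learning phenomena occur in regression and pricing [8, 9]. The usual remedies are a cost bias or optimism [10, 11, 12] and injected noise [13, 14]. Optimism and injected noise attain regret $\sqrt T$ up to logarithms, which is the minimax order [14]. Minimum-variance regulation [15] and degenerate LQR problems [16] behave differently. We know of no earlier convergence guarantee for on-policy PG with unknown $A$ and $B$ and no continued probing.

### Contributions

1. We remove both the online dither and the excitation assumption from the on-policy method of [5] (Theorem 3.7). On an event of high probability, step sizes $\eta_t$ generate excitation of order at least $\eta_t^{-1/2}$, up to logarithms. We assume only that $A\ne0$, that $B$ has no zero column, and that a stabilizing gain is known. With one input, the update is that of [5]. With several inputs, it is applied to one row at a time.
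2. With $\eta_t=\gamma t^{-1}\log^2t$ and any $\gamma>0$, the same theorem gives an optimality gap $t^{-1/2}$ and regret $\sqrt T$, up to logarithms.
3. For almost every scalar plant, the regret exponent is exactly $1-\kappa/2$ for $0<\kappa<1$. Certainty equivalence and small constant steps either miss the optimal gain or have regret exponent one (Theorem 4.1 and Corollary 4.2). For these plants, slower adaptation gives faster learning.

The following heuristic explains the exponent. Let $z$ be the deviation of the gain from its past average, $g$ the estimated gradient, and $\lambda$ the information collected about $B$. The gradient step gives $\dot z\approx-\eta g$. Least squares perturbs $g$ by a noise of size $z/\lambda$. These two relations define a random oscillator that grows at rate $(\eta/\lambda)^{2/3}$, while gradient descent damps it at rate $\eta$. Hence the gain cannot settle while $\lambda\ll\eta^{-1/2}$.

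The instability of such oscillators and the exponent $2/3$ are classical [17]. We also use perturbed test functions [18] and the Bayesian embedding of least squares [19, 20]. Lemmas 3.1 and 3.2 follow standard arguments. Proposition 3.6 and Theorem 3.7 are proved in the main text, and the remaining proofs are in the Appendix.

### Notations

We write $|\cdot|$ for the Euclidean and Frobenius norms and $e_i$ for the $i$-th unit vector. The constants $c,C>0$ may change from line to line. They depend on the plant, the weights, the covariances and the parameters $K_0,\gamma,\kappa$ below. They do not depend on time or on the length $t_0$ of the initial phase.

## 2. Preliminaries

### 2.1. LQR Problem Setup

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m,$$
with independent $x_0\sim\mathcal N(0,\Sigma_0)$ and $w_t\sim\mathcal N(0,\Sigma_w)$. The stage cost is $x^\top Qx+u^\top Ru$, and $Q,R,\Sigma_0,\Sigma_w\succ0$. The parameter $\theta=[A\ B]$ is unknown.

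For a gain $K$ and a Schur stable matrix $F$, let $P$ and $\Sigma$ solve
$$P=Q+K^\top RK+F^\top PF,\qquad \Sigma=\Sigma_w+F\Sigma F^\top .$$
For a model $\vartheta=[A'\ B']$ and $F=A'+B'K$, the average cost is $J(K;\vartheta)=\operatorname{tr}(P\Sigma_w)$. It is $+\infty$ if $F$ is not stable. The $i$-th row of its gradient in $K$ is
$$G(K,F,b)=2\,(e_i^\top RK+b^\top PF)\,\Sigma,\qquad b=B'e_i. \tag{2.1}$$
The function $G$ is smooth, and it is affine in $b$. We write $DG[\Delta,\beta]$ for its derivative in $(F,b)$ in the direction $(\Delta,\beta)$.

Let $J(K)=J(K;\theta)$, with minimizer $K^*$ and minimum $J^*$. The sublevel sets of $J$ are compact, and every stabilizing $K$ satisfies [1, 21]
$$c\,|K-K^*|^2\le J(K)-J^*\le C\,|\nabla J(K)|^2. \tag{2.2}$$
A star marks quantities evaluated at $(K^*,\theta)$. We put $N_*=2P_*F_*\Sigma_*$.

**Assumption 2.1.** $A\ne0$, no column of $B$ is zero, and a stabilizing gain $K_0$ is known.

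Since $RK^*=-B^\top P_*F_*$, the equality $F_*=0$ would give $K^*=0$ and $A=0$. Hence $N_*\neq0$.

### 2.2. Policy Gradient without Online Dithering

Let $d_t=[x_t^\top\ u_t^\top]^\top$. The data matrix and the least-squares estimate are
$$H_t=\sum_{r<t}d_rd_r^\top,\qquad \hat\theta_t=\sum_{r<t}x_{r+1}d_r^\top H_t^{-1}.$$
Fix $\gamma>0$, and let
$$\eta_t=\gamma t^{-\kappa}\quad(0\le\kappa<1),\qquad \eta_t=\gamma t^{-1}\log^2t\quad(\kappa=1).$$
An *epoch* is a maximal time interval on which $\lfloor\sum_{r=t_0}^t\eta_r\rfloor$ is constant. Let $i_t\in\{1,\dots,m\}$ be congruent to this integer modulo $m$.

**Algorithm 1.**

1. For $t<t_0$, apply $u_t=K_0x_t+\nu_t$ with independent $\nu_t\sim\mathcal N(0,\Sigma_\nu)$, $\Sigma_\nu\succ0$. Set $K_{t_0-1}=K_0$.
2. For $t\ge t_0$, compute $\hat\theta_t$, set
$$K_t=K_{t-1}-\eta_t\,e_{i_t}e_{i_t}^\top\,\nabla J(K_{t-1};\hat\theta_t), \tag{2.3}$$
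and apply $u_t=K_tx_t$. If the gradient is undefined, keep the gain.

For $m=1$, (2.3) is the ordinary gradient step. We denote by $\mathcal F_t$ the history up to the observation of $x_t$, and define the regret
$$\mathcal R_T=\sum_{t_0\le t<T}\big(J(K_t)-J^*\big).$$

## 3. Convergence Analysis of Policy Gradient without Online Dithering

In this section, Assumption 2.1 holds and $\kappa\in(0,1]$. We first fix a sufficiently small $\rho>0$ and then take $t_0$ sufficiently large. The constants $c,C$ do not depend on $\rho$.

### 3.1. Confinement

For a small constant $c_0>0$, let $\mathsf T$ be the first $t\ge t_0$ at which one of the following conditions fails:

- (a) $|\hat\theta_t-\theta|\le\rho$.
- (b) $|x_0|\le\log t$, and all noise and dither samples drawn before time $t$ have norm at most $\log t$.
- (c) $\sum_{u=t-k}^{t-1}x_ux_u^\top\succeq c_0kI$ whenever $\log^2t\le k\le t$.
- (d) $H_t\succeq c_0t_0I$ and $|(\hat\theta_t-\theta)H_t^{1/2}|\le\log t$.

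**Lemma 3.1 (Confinement).** *For $t_0\le t<\mathsf T$, we have $J(K_t)\le J(K_0)+1$ and $|x_t|\le C\log t$. If also $t\ge2t_0$, then*
$$J(K_t)-J^*\le Ce^{-ct\eta_t}+C\max_{t/2\le r\le t}|\hat\theta_r-\theta|^2, \tag{3.1}$$
*and hence $|K_t-K^*|\le C\rho$. With probability at least $1-2/t_0$, either $\mathsf T=\infty$ or (b)–(d) hold at time $\mathsf T$.*

It remains to maintain (a), which requires excitation. Fix $t\ge4t_0$ and a row $i$, and write $L=\log t$ and $\eta=\eta_t$. The symbol $O^*(z)$ denotes a quantity of norm at most $L^Cz$. With $M_r=[I\ \ K_r^\top]^\top$, define
$$S_r=M_r^\top H_r^{-1}M_r,\qquad y_r=e_{n+i}^\top H_r^{-1}M_r,$$
$$\lambda_r=\big(e_{n+i}^\top H_r^{-1}e_{n+i}\big)^{-1},\qquad g_r=e_i^\top\nabla J(K_r;\hat\theta_r).$$
The sequence $\lambda_r$ is nondecreasing and measures the information about the $i$-th column of $B$. Define $S_r^\circ$ like $S_r$, with coordinate $n+i$ deleted from $H_r$ and $M_r$. Block inversion gives
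$$S_r=S_r^\circ+\lambda_r\,y_r^\top y_r. \tag{3.2}$$

Fix $\Lambda\in[1,\eta^{-1/2}]$. We call a time $r\in[t,2t)$ *active* if
$$r<\mathsf T,\qquad i_{r+1}=i,\qquad \lambda_r\le\Lambda,\qquad \operatorname{tr}S_r^\circ\le L^2/t .$$
This event belongs to $\mathcal F_r$.

**Lemma 3.2 (Active Times).** *For $t\le r\le2t$ with $r<\mathsf T$,*
$$S_r^\circ\succeq\frac{c}{L^2t}I,\qquad \operatorname{tr}S_r\le CL^2\eta^{2/3},$$
*and the sum of $\operatorname{tr}S_r$ over these $r$ is at most $C\eta t$. The active times form at most $C\eta t$ intervals. On $\{\mathsf T>2t,\ \lambda_{2t}\le\Lambda\}$, there are at least $ct$ active times.*

In particular, (3.2) shows that at active times
$$|\lambda_ry_r|^2\le\lambda_r\operatorname{tr}S_r\le CL^2\eta^{1/6}. \tag{3.3}$$

### 3.2. The Gain and the Gradient Estimate as a Random Oscillator

A least-squares update changes both $F$ and $b$ in (2.1), and the two effects could cancel. For $n\ge2$ they never cancel completely. For $n=1$ they can cancel to first order, but not to second order. In the latter case we use, near the optimum,
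$$\mu=G_F/G_b,\qquad \chi=G_{FF}-2\mu G_{Fb},$$
where subscripts denote partial derivatives. These are well defined because $G_b=N_*\ne0$ at the optimum.

**Lemma 3.3 (No Cancellation).** *At every point sufficiently close to $(K^*,F_*,Be_i)$, the following holds. If $n\ge2$, the linear map $\Delta\mapsto DG[\Delta,\Delta\zeta]$ has norm at least $c$ for every $\zeta\in\mathbb R^n$. If $n=1$, then $|\chi|\ge c$.*

The next lemma gives the instability of the oscillator. Its variables $p,h$ are row vectors in $\mathbb R^n$, and $\Gamma=N_*^\top\Sigma_wN_*\neq0$.

**Lemma 3.4 (Instability).** *Let*
$$\mathcal L=h\cdot\nabla_p+\tfrac12\,(p\Sigma_*p^\top)\operatorname{tr}(\Gamma\nabla_h^2).$$
*There are $c_1>0$ and a smooth function $U$ on $\mathbb R^{2n}\setminus\{0\}$ such that $\mathcal LU\ge c_1$ and $U(zX)=U(X)+\log z$ for all $z>0$.*

To find this oscillator in Algorithm 1, let $\tau_r=(\lambda_r/\eta_r)^{2/3}$ and
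$$(Y_r,\phi_r)=\begin{cases}(y_r,\ 1/t),&n\ge2,\\ (y_r+\mu S_r,\ \sqrt{\tau_r}/t^2),&n=1,\end{cases}$$
$$X_r=(p_r,h_r)=\Big(\frac{Y_r}{\phi_r},\ -\frac{g_r}{\phi_r\sqrt{\tau_r}}\Big).$$
Here $G$, $\mu$ and their derivatives are evaluated at the current gain and model. We drop the index $r$ and set
$$s=\operatorname{tr}S+\eta,\qquad \delta=s+\sqrt{s/\tau}+\eta^{1/12}/\tau .$$
Before time $\mathsf T$ we have $\lambda\ge1$. Thus $\tau^{-1/2}\le\eta^{1/3}$, $\tau^{-3/2}\le\delta$ and $\delta=O^*(\eta^{2/3})$.

**Lemma 3.5 (One Step).** *If $r$ is active and $w=w_r$ satisfies $|w|\le\log2t$, then*
$$X_{r+1}-X=\tau^{-1}(h,\omega)+\tau^{-1/2}\mathcal Bw+O^*(\delta)(1+|X|), \tag{3.4}$$
*where $\mathcal B$ is an $\mathcal F_r$-measurable linear map. For $n\ge2$,*
$$\mathcal Bw=\big(0,\,-DG[\,t\,wx^\top S,\ (px)w\,]\big),\qquad\omega=0 .$$
*For $n=1$, with $\bar S=\min\{S,4S^\circ\}$,*
$$\mathcal Bw=xw\,\big((\mu_F-\mu\mu_b)(t\bar S)^2,\,-G_b\,p\big),\qquad \omega=-\tfrac12\chi\,(t\bar S)^2x^2w^2 .$$
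*In both cases $|\omega|\le CL^8$ and*
$$\big|\mathcal Bw+\big(0,(px)w^\top N_*\big)\big|\le C\big(\rho|p||x|+L^5\big)|w|. \tag{3.5}$$

### 3.3. Convergence Analysis

**Proposition 3.6 (Self-excitation).** *For $t\ge4t_0$, every row $i$ and $1\le\Lambda\le\eta_t^{-1/2}$,*
$$\mathbb P(\mathsf T>2t,\ \lambda_{2t}\le\Lambda)\le(\log t)^C\,(\Lambda^2\eta_t)^{1/3}.$$

*Proof.* Replace $w_r$ by $w_r\mathbf 1\{|w_r|\le\log2t\}$ for $t\le r<2t$. By (b), this changes no trajectory in the event considered, so it suffices to treat the modified loop. Its noise is symmetric, with covariance $\Sigma_w+o(1)$. Lemmas 3.2 and 3.5 and the first part of Lemma 3.1 are pathwise statements and remain valid.

We construct a test function of size $O^*(1)$ with positive drift at active times. Let $r$ be active, let $\mathbb E_r$ denote expectation given $\mathcal F_r$, and mark time $r+1$ by a prime.

*Step 1 (far from the origin).* Put
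$$\mathcal Q(X)=\tfrac12\operatorname{tr}(\Gamma\nabla_h^2U)\,p^\top p,\qquad c_2=\frac{c_1}{4\operatorname{tr}\Sigma_*}.$$
Let $\mathcal P(X)$ solve $\mathcal P-F_*^\top\mathcal PF_*=\mathcal Q-c_2I$. Both matrices are smooth and homogeneous of degree zero in $X$. Define
$$\Psi^{\rm out}=U(X)+\tau^{-1}x^\top\mathcal P(X)\,x,$$
with value $-\infty$ at $X=0$.

Suppose $|X|\ge L^{10}$. By (3.4), $|X'-X|/|X|=O^*(\tau^{-1/2}+\delta)=o(1)$. The derivatives of $U$ of order $j\ge1$ are $O(|X|^{-j})$. A second-order Taylor expansion and (3.5) give
$$\mathbb E_rU(X')-U(X)\ge\tau^{-1}\big[h\cdot\nabla_pU+x^\top\mathcal Qx-C\rho(1+|x|^2)\big]-L^C\delta .$$
Next, $x'=(F_*+O(\rho))x+w$ and $\operatorname{tr}(\mathcal P\Sigma_w)=\operatorname{tr}((\mathcal Q-c_2I)\Sigma_*)$. With $\mathcal P=\mathcal P(X)$, this gives
$$\mathbb E_r[x'^\top\mathcal Px']-x^\top\mathcal Px\ge-x^\top(\mathcal Q-c_2I)x+\operatorname{tr}((\mathcal Q-c_2I)\Sigma_*)-C\rho(1+|x|^2).$$
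The changes of $\mathcal P(X)$ and $\tau$ contribute $O^*(\delta)$ to the increment of $\Psi^{\rm out}$. When we add the two estimates, the coefficient of $\tau^{-1}$ becomes
$$\mathcal LU-c_1/4+c_2|x|^2-C\rho(1+|x|^2).$$
For small $\rho$, we conclude that
$$\mathbb E_r\Psi^{\rm out}_{r+1}-\Psi^{\rm out}_r\ge\frac{c_1}{2\tau}-L^C\delta\qquad\text{if }|X|\ge L^{10}. \tag{3.6}$$

*Step 2 (near the origin).* Suppose $|X|\le L^{11}$.

For $n\ge2$, define the matrix $\mathcal C\succeq0$ by
$$v^\top\mathcal Cv=\mathbb E_r\big|DG[\,t\,wv^\top S,\ (pv)w\,]\big|^2,\qquad v\in\mathbb R^n,$$
and let $\Psi^{\rm in}=|h|^2+\tau^{-1}x^\top\mathcal Cx$. The argument of $DG$ has the form $(\Delta,\Delta\zeta)$ with $\zeta=(tS)^{-1}p^\top$. Lemmas 3.2 and 3.3 therefore give $\operatorname{tr}\mathcal C\ge cL^{-4}$. By (3.4),
$$\mathbb E_r|h'|^2=|h|^2+\tau^{-1}x^\top\mathcal Cx+O^*(\delta).$$
By (3.2), $tS=O^*(1)$. The update formulas (A.1) and (A.2) show that $p$, $tS$, the gain and the model all change by $O^*(\eta^{1/3})$. Hence so does $\mathcal C$. The drift of $\Psi^{\rm in}$ is therefore $\tau^{-1}\mathbb E_r[x'^\top\mathcal Cx']+O^*(\delta)$, and $\mathbb E_r[x'^\top\mathcal Cx']\ge c\operatorname{tr}\mathcal C$.

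For $n=1$, let $\Psi^{\rm in}=-\operatorname{sgn}(\chi_*)h+\tau^{-1}L^{-5}x^2$. Lemmas 3.2 and 3.3 give $-\operatorname{sgn}(\chi_*)\mathbb E_r\omega\ge L^{-5}x^2$. Hence the drift is at least $\tau^{-1}L^{-5}\mathbb E_r[x'^2]-L^C\delta$.

In both cases,
$$\mathbb E_r\Psi^{\rm in}_{r+1}-\Psi^{\rm in}_r\ge\frac{c}{L^5\tau}-L^C\delta\qquad\text{if }|X|\le L^{11}. \tag{3.7}$$
Moreover, in this region $|\Psi_r^{\rm in}|$ and $|\Psi^{\rm in}_{r+1}|$ are at most $L^{C_1}$ for some constant $C_1$.

*Step 3 (gluing).* Choose $C_2$ with $|\Psi^{\rm out}-\log|X||\le C_2$. Let $[\,\cdot\,]$ denote truncation to $[-1,1]$, and set
$$\Psi=\max\Big\{\big[L^{-C_1}\Psi^{\rm in}\big],\ \Psi^{\rm out}-10\log L-C_2-1\Big\}.$$
If the second entry attains the maximum at time $r$, it is at least $-1$. Then $|X|\ge L^{10}$, and (3.6) applies. Otherwise it is at most $1$. Then $|X|\le L^{11}$, the truncation has no effect at times $r$ and $r+1$, and (3.7) applies.

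At time $r+1$, the maximum dominates the entry that attained it at time $r$. The drift of $\Psi$ is thus at least $L^{-C}/\tau-L^C\delta$. Apply Young's inequality to the term $\sqrt{s/\tau}$ of $\delta$, and note that $\eta^{1/12}$ is smaller than every negative power of $L$. With a larger $C$, we obtain
$$\mathbb E_r\Psi_{r+1}-\Psi_r\ge\frac{L^{-C}}{\tau_r}-L^Cs_r . \tag{3.8}$$

*Step 4 (summation).* At active times and their successors, $|X|\le t^C$, and so $|\Psi|\le CL$. The increments of $\Psi$ telescope on each of the at most $C\eta t$ active intervals. By Lemma 3.2, the sum of $s_r$ over active times is at most $C\eta t$. Summing (3.8) gives
$$\mathbb E\sum_{r\text{ active}}\tau_r^{-1}\le L^C\eta t .$$
On $\{\mathsf T>2t,\ \lambda_{2t}\le\Lambda\}$, this sum is at least $ct(\eta/\Lambda)^{2/3}$. Markov's inequality completes the proof. ∎

**Theorem 3.7.** *Suppose that Assumption 2.1 holds, and let $\kappa\in(0,1]$ and $\gamma>0$. There are constants $a$ and $t_*$ such that, for every $t_0\ge t_*$, Algorithm 1 has the following properties on an event $E$ with $\mathbb P(E)\ge1-t_0^{-\kappa/7}$. All gains $K_t$ are stabilizing, and almost surely on $E$, for all sufficiently large $t$:*

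1. $\lambda_{\min}(H_t)\ge t^{\kappa/2}(\log t)^{-a}$.
2. $|\hat\theta_t-\theta|^2+J(K_t)-J^*\le t^{-\kappa/2}(\log t)^a$.
3. *Both $\mathcal R_t$ and $\sum_{r<t}(x_r^\top Qx_r+u_r^\top Ru_r-J^*)$ are at most $t^{1-\kappa/2}(\log t)^a$.*

*Proof.* Let $E=\{\mathsf T=\infty\}$ and $t_j=2^{j+2}t_0$ for $j\ge0$.

*Step 0 (from the rows to $\lambda_{\min}$).* Suppose that $t\ge4t_0$, that $\mathsf T>2t$, and that $\lambda_{2t}>\Lambda$ for every row, where $\Lambda\le\eta_t^{-1/2}$. Since $[I\ \ 0]^\top=M_{2t}-[0\ \ K_{2t}^\top]^\top$, Lemma 3.2 gives
$$\operatorname{tr}H_{2t}^{-1}\le2\operatorname{tr}S_{2t}+C/\Lambda\le C/\Lambda .$$
Thus $\lambda_{\min}(H_{2t})\ge c\Lambda$.

*Part I (probability of $E$).* Apply Proposition 3.6 at each time $t=2^{j+2}t_0$, to every row, with $\Lambda=t^{\kappa/4}$. The exceptional events have total probability at most $(\log t_0)^Ct_0^{-\kappa/6}$. Exclude them and the exceptional event of Lemma 3.1, and suppose that $\mathsf T<\infty$.

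Then $\lambda_{\min}(H_{\mathsf T})\ge c\mathsf T^{\kappa/4}$. For $\mathsf T\le8t_0$, this follows from (d). Otherwise, apply Step 0 at the time $t$ of the above form with $2t<\mathsf T\le4t$. Condition (d) now gives
$$|\hat\theta_{\mathsf T}-\theta|\le C\mathsf T^{-\kappa/8}\log\mathsf T\le\rho .$$
So (a)–(d) all hold at $\mathsf T$, which is a contradiction. This proves the bound on $\mathbb P(E)$.

*Part II (rates).* Apply Proposition 3.6 at the same times with $\Lambda=\eta_t^{-1/2}(\log t)^{-a'}$. For large $a'$, the probabilities are summable in $j$. The Borel–Cantelli lemma, Step 0 and the monotonicity of $H_t$ give item 1. Condition (d) and (3.1) give item 2 after enlarging $a$, and summation bounds $\mathcal R_t$.

For the realized cost, put $z_r=u_r-K^*x_r$ and $\bar x_r=Ax_r+Bu_r$. By the Riccati equation, the sum in item 3 is at most
$$x_0^\top P_*x_0+\sum_{r<t}z_r^\top(R+B^\top P_*B)z_r+\sum_{r<t}\big(2w_r^\top P_*\bar x_r+w_r^\top P_*w_r-J^*\big).$$
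The first sum is bounded by item 2, (2.2) and $|x_r|\le C\log r$. The second is a martingale whose predictable quadratic variation is $O(t\log^2t)$ on $E$. It is therefore $O(\sqrt t\log^2t)$ almost surely on $E$. ∎

We add three comments.

1. Persistency of excitation is not assumed. In fact it fails, because $K_t\to K^*$ forces $\lambda_{\min}(H_t)=o(t)$.
2. For $\kappa=1$, item 3 has the order of the minimax lower bound of [14], up to logarithms. Our bound is pathwise on $E$ and is not a bound on the unconditional expectation.
3. Updating one row at a time keeps $S^\circ$ monotone within an epoch. It also ensures that a gain step changes $g$ by only $O(\eta|g|)$. The proof does not cover simultaneous updates of several rows.

## 4. Sharpness and Comparison with Certainty Equivalence

Let $n=m=1$, and let $k(\vartheta)$ be the optimal gain of the model $\vartheta$. By *certainty equivalence* we mean Algorithm 1 with (2.3) replaced by $K_t=k(\hat\theta_t)$.

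**Theorem 4.1.** *Let $n=m=1$. Fix the weights, the covariances, $K_0$, $t_0\ge2$, $\gamma>0$ and $\kappa\in[0,1)$. If $\kappa=0$, consider only plants with $\gamma J''(K^*)<2$. For Lebesgue-almost every plant, almost surely on the event $\{K_t\to K^*\}$,*
$$\liminf_{t\to\infty}\frac{\log\lambda_{\min}(H_t)}{\log t}\le\frac\kappa2,\qquad \limsup_{T\to\infty}\frac{\log\mathcal R_T}{\log T}\ge1-\frac\kappa2 . \tag{4.1}$$
*For certainty equivalence, the same conclusion holds with $\kappa=0$, for almost every plant.*

Combining this with Theorem 3.7, and taking a countable union of null sets over $t_0$, gives the exact exponents.

**Corollary 4.2.** *Let $n=m=1$ and $\kappa\in(0,1)$. For almost every plant stabilized by $K_0$ and every $t_0\ge t_*$, both relations in (4.1) are equalities almost surely on $E$.*

**Remark 4.3 (The step size as an exploration schedule).** Certainty equivalence moves the gain as soon as the estimate moves. In a scalar plant, the loop then approaches a state in which new data hardly change the estimated optimal gain, and learning stalls. A gradient step makes the gain lag behind the estimate by about $1/\eta_t$ steps. This lag destabilizes the stalled state whenever the information falls well below $\eta_t^{-1/2}$.

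## 5. Conclusion

After a finite initial phase, on-policy policy gradient with decaying step sizes generates enough excitation to identify the plant, with high probability. Step sizes slightly larger than $1/t$ give regret $\sqrt T$ up to logarithms. For almost every scalar plant, the step-size exponent determines the regret exponent exactly.

The required length of the initial phase depends on the unknown plant, and the logarithmic factors have not been optimized. We leave open the case of simultaneous updates of all rows and the exact exponents for $n\ge2$.

## Appendix A. Proofs in Section 3

### A.1. Proof of Lemma 3.1

The map $(K,\vartheta)\mapsto\nabla J(K;\vartheta)$ is bounded and Lipschitz near $\{J\le J(K_0)+1\}\times\{\theta\}$. Write (2.3) as $K_t=K_{t-1}-\eta_tD_t$. As long as $t<\mathsf T$ and $K_{t-1}$ lies in this sublevel set,
$$J(K_t)\le J(K_{t-1})-\tfrac12\eta_t|D_t|^2+C\eta_t|\hat\theta_t-\theta|^2 .$$

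We argue as for block coordinate descent [22]. Consider a cycle of $m$ epochs that starts from the gain $K$. Let $\mathcal D=\sum\eta_t|D_t|^2$ and $\bar b=\max|\hat\theta_t-\theta|$ over the cycle. The step sizes in each epoch sum to a number in $[1/2,2]$. Hence all gains in the cycle lie within $C\sqrt{\mathcal D}$ of $K$. Since every row is visited, $|\nabla J(K)|^2\le C(\mathcal D+\bar b^2)$.

By (2.2), a cycle maps an optimality gap $\Delta$ to at most $(1-c)\Delta+C\bar b^2$. Within the cycle, the gap is at most $\Delta+C\bar b^2$. For small $\rho$, induction gives $J(K_t)\le J(K_0)+1$. The interval $[t/2,t]$ contains at least $ct\eta_t$ cycles, which gives (3.1).

On the sublevel set, $A+BK$ is a uniform contraction in the norm $(x^\top P_Kx)^{1/2}$, where $P_K$ is the matrix $P$ for the true plant. This norm changes by a factor $1+O(\eta_t)$ per step. Thus (b) implies $|x_t|\le C\log t$.

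It remains to bound the probabilities. Gaussian tails show that (b) ever fails with probability $o(1/t_0)$.

For a unit vector $v$, the conditional probability of $|v^\top x_u|\ge c$, given the past, is at least $1/2$. By Azuma's inequality, this occurs at least $k/4$ times in a given window of length $k$, except with probability $e^{-k/8}$. Take a union bound over $t\ge t_0$, over $k\ge\log^2t$, and over a $(\log t)^{-3}$-net of the sphere. The total probability is $o(1/t_0)$. When (b) holds at $\mathsf T$, the state bound extends the estimate from the net to the sphere, which gives (c) at $\mathsf T$. The same argument for the initial regressors gives $H_{t_0}\succeq c_0t_0I$.

Finally, apply the self-normalized inequality [23, Theorem 1] to each coordinate of the noise. With probability at least $1-1/t_0$, for all $t$,
$$\Big|\sum_{u<t}w_ud_u^\top(I+H_t)^{-1/2}\Big|^2\le C\big(\log\det(I+H_t)+\log t_0\big).$$
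At $t=\mathsf T$, the right side is at most $C\log\mathsf T$, and $I+H_{\mathsf T}\preceq2H_{\mathsf T}$. This gives (d). ∎

### A.2. Proof of Lemma 3.2

Block inversion gives $S_r^\circ\succeq(\sum_{u<r}x_ux_u^\top)^{-1}$, which proves the lower bound.

Let $\log^2r\le k\le t/2$. For $r-k\le u<r$ we have $|M_r-M_u|\le Ck\eta$. Since $H_r\succeq I$, condition (c) yields
$$c_0k\operatorname{tr}S_r\le\sum_{u=r-k}^{r-1}|H_r^{-1/2}M_rx_u|^2\le2\sum_{u=r-k}^{r-1}d_u^\top H_r^{-1}d_u+CL^2k^3\eta^2 .$$
The last sum is at most $n+m$. The choice $k=\lceil\eta^{-2/3}\rceil$ gives the pointwise bound.

Next, take $k=\lceil\log^22t\rceil$ and use
$$d_u^\top H_r^{-1}d_u\le d_u^\top H_{u+1}^{-1}d_u\le\log\det H_{u+1}-\log\det H_u .$$
Summing over $r$ gives $\sum\operatorname{tr}S_r\le CL+CL^6\eta^2t\le C\eta t$.

While row $i$ is being updated, the other rows are constant. Hence $S_r^\circ$ is nonincreasing, and the active times of each epoch form an interval. At most $C\eta t$ epochs meet $[t,2t]$.

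Finally, suppose $\mathsf T>2t$. At least $ct$ times $r\in[t,2t)$ are such that $r-k,\dots,r+1$ all lie in a single epoch of row $i$. For these times, the estimate above holds for $S_r^\circ$ without the term in $\eta^2$. Their traces sum to at most $CL$, so at most $Ct/L$ of them exceed $L^2/t$. If $\lambda_{2t}\le\Lambda$, all the remaining times are active. ∎

### A.3. Proof of Lemma 3.3

We work at the optimum and omit the stars. There the bracket in (2.1) vanishes, and $b=Be_i\ne0$.

*Case $n\ge2$.* Suppose that $DG[\Delta,\Delta\zeta]=0$ for all $\Delta$. This means that
$$\zeta^\top\Delta^\top PF+b^\top\dot PF+b^\top P\Delta=0,\qquad\text{where}\quad\dot P=F^\top\dot PF+\Delta^\top PF+F^\top P\Delta .$$
If $Fv=0$ for some $v\neq0$, then $b^\top P\Delta v=0$ for all $\Delta$. This contradicts $b\neq0$.

If $F$ is invertible, then $Z=F^\top P\Delta$ is an arbitrary matrix. With $\zeta_0=F^{-1}b$, the identity becomes
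$$(\zeta-\zeta_0)^\top Z^\top+\zeta_0^\top\dot P=0 .$$
For skew-symmetric $Z$ we have $\dot P=0$. Since $n\ge2$, this forces $\zeta=\zeta_0$. For $Z=I$ we have $\dot P\succ0$, which forces $\zeta_0=0$. This again contradicts $b\ne0$.

The linear map $\Delta\mapsto DG[\Delta,\Delta\zeta]$ is thus nonzero for every $\zeta$. It depends affinely on $\zeta$, with injective linear part because $N_*\ne0$. Its norm is therefore at least $c(1+|\zeta|)$. Such a bound persists under small perturbations of $DG$.

*Case $n=1$.* Put $r_i=e_i^\top RK^*=-bPF\ne0$ and $q=Q+K^{*\top}RK^*$. Near the optimum, the zero set of $G(K^*,\cdot,\cdot)$ is the curve
$$b(F)=-\frac{r_i}{q}\Big(\frac1F-F\Big).$$
Differentiating $G(K^*,F,b(F))=0$ twice gives
$$\chi=-G_b\,b''(F)=\frac{2G_b\,r_i}{qF^3}\ne0 .$$
The claim follows by continuity. ∎

### A.4. Proof of Lemma 3.4

Multiplying $p$ and $h$ on the right by $\Sigma_*^{1/2}$, we may assume $\Sigma_*=I$, with a new nonzero matrix $\Gamma\succeq0$. Define $\alpha>0$ by $4\alpha^3=\operatorname{tr}\Gamma$, and put
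$$u=\alpha p,\qquad v=h+\alpha p,\qquad q=|u|^2+|v|^2 .$$
Then $\mathcal Lq=2\alpha(|v|^2-|u|^2)+4\alpha|u|^2=2\alpha q$. Hence
$$\mathcal L\log q=2\alpha\Big(1-\frac{4|u|^2\,v\Gamma v^\top}{q^2\operatorname{tr}\Gamma}\Big)\ge0 .$$
Equality requires $|u|=|v|$ and $v\Gamma v^\top=|v|^2\operatorname{tr}\Gamma$. At such points, the function $\psi=(|v|^2-|u|^2)/q$ vanishes, and
$$\mathcal L\psi^2=4|p|^2\,v\Gamma v^\top/q^2>0 .$$
Both $\mathcal L\log q$ and $\mathcal L\psi^2$ are continuous and homogeneous of degree zero. By compactness of the unit sphere, $U=\frac12\log q+\epsilon\psi^2$ has the required properties for small $\epsilon>0$. ∎

### A.5. Proof of Lemma 3.5

We first update the model with the gain fixed, and mark the result by $+$. Put $\ell=x^\top Sx=O^*(s)$ and $\varepsilon=(x_{r+1}-\hat\theta_rd_r)/(1+\ell)$. Condition (d) gives $\varepsilon=w+O^*(\sqrt s)$.

By the Sherman–Morrison formula, the model changes by $\varepsilon d_r^\top H_r^{-1}=O^*(\sqrt s)$. For the estimated $F$ and $b$, and for $y$, $S$ and $\lambda$, we get
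$$\begin{gathered}F^+-F=\varepsilon x^\top S,\qquad b^+-b=(yx)\,\varepsilon,\qquad \lambda\le\lambda^+\le(1+\ell)\lambda,\\ y^+=y-\frac{(yx)\,x^\top S}{1+\ell},\qquad S^+=S-\frac{Sxx^\top S}{1+\ell}.\end{gathered} \tag{A.1}$$
Next, row $i$ of the gain changes by $z=-\eta_{r+1}g^+$. This gives
$$\begin{gathered}y_{r+1}=y^++z/\lambda^+,\qquad g_{r+1}=g^++O(\eta|g^+|),\\ S_{r+1}=S^++z^\top y^++y^{+\top}z+z^\top z/\lambda^+ .\end{gathered} \tag{A.2}$$
The scales $\tau$ and $\phi$ change by factors $1+O^*(s)$.

*Case $n\ge2$.* Since $G$ is affine in $b$,
$$g^+-g=DG[\varepsilon x^\top S,(yx)\varepsilon]+O^*\big(|S|(|S|+|y|)\big),\qquad y^+-y=O^*(s)|y| .$$
By (3.2) and (3.3), $t|S|\le L^2+o(1)|p|$. After scaling, these remainders are $O^*(s)(1+|X|)$. Replacing $\varepsilon$ by $w$ costs $O^*(\sqrt{s/\tau})(1+|X|)$.

Since $\eta_r/\lambda=\tau^{-3/2}$, the gain step changes $p$ by $h/\tau+O^*(\delta)(1+|X|)$. It changes $h$ by $O^*(s)(1+|X|)$. This proves (3.4). The bound (3.5) follows from the bound on $t|S|$ and from $DG[0,\beta]=\beta^\top(N_*+O(\rho))$.

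*Case $n=1$.* By (3.2) and (3.3), $S\le S^\circ+o(1)(|Y|+S)$. Thus either $S\le4S^\circ$ or $S\le|Y|$. In both cases,
$$0\le S^2-\bar S^2\le S|Y|,\qquad t\bar S\le4L^2 .$$
Substitute $y=Y-\mu S$ in (A.1) and expand $G$ to second order. Since $G_{bb}=0$,
$$g^+-g=G_b\,\varepsilon xY+\tfrac12\chi\,\varepsilon^2x^2\bar S^2+O^*\big(S|Y|+S\bar S^2\big).$$
Also $Y^+=(y+\mu^+S)/(1+\ell)$, where
$$\mu^+-\mu=(\mu_F-\mu\mu_b)\,\varepsilon xS+O^*(|Y|+S^2).$$
Hence
$$Y^+-Y=(\mu_F-\mu\mu_b)\,\varepsilon x\bar S^2+O^*\big(S|Y|+S\bar S^2\big).$$
By (A.2) and (3.3), the gain step gives
$$Y_{r+1}-Y^+=\frac{z}{\lambda^+}\big(1+O(|\lambda y|+\lambda S+\eta)\big)=\frac z{\lambda^+}\big(1+O^*(\eta^{1/12})\big).$$
Now use $p=t^2Y/\sqrt\tau$ and $h=-t^2g/\tau$, and replace $\varepsilon$ by $w$ as before. This gives (3.4). The bounds on $\omega$ and $\mathcal B$ follow from $t\bar S\le4L^2$, $|x|\le CL$ and $G_b=N_*+O(\rho)$. ∎

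## Appendix B. Proofs in Section 4

### B.1. Proof of Theorem 4.1

*Step 1 (Bayesian embedding).* Define a law $\mathbb Q$ as follows. Draw the initial data from a fixed positive density, draw $\theta\sim\mathcal N(\hat\theta_{t_0},\Sigma_wH_{t_0}^{-1})$, and run the algorithm on this plant. The law $\mathbb Q$ has the same null sets as $d\theta\otimes\mathbb P_\theta$, where $\mathbb P_\theta$ is the law of the loop for the plant $\theta$. By Fubini's theorem, it suffices to prove the claim $\mathbb Q$-almost surely.

Under $\mathbb Q$, given $\mathcal F_t$, we have $\theta\sim\mathcal N(\hat\theta_t,\Sigma_wH_t^{-1})$. Moreover,
$$\hat\theta_{t+1}-\hat\theta_t=\varepsilon_t\,d_t^\top H_t^{-1},$$
where $\varepsilon_t$ is conditionally centered Gaussian with variance at most $\Sigma_w$. By the Borel–Cantelli lemma, eventually $|\varepsilon_t|\le\log t$ and $|(\hat\theta_t-\theta)H_t^{1/2}|\le\log t$.

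Write $L=\log t$ and
$$V=\sum_{r<t}x_r^2,\qquad \bar K=V^{-1}\sum_{r<t}u_rx_r,\qquad \lambda=\det H_t/V\ge\lambda_{\min}(H_t).$$
On $\{K_t\to K^*\}$, comparison with the loop under the fixed gain $K^*$ gives $|x_t|=o(L)$ and $V/t\to\Sigma_*$. Consequently $\bar K\to K^*$ and $\lambda/V\to0$.

*Step 2 (localization).* To prove the first inequality in (4.1), fix $\epsilon>0$. We must show that, with probability zero, both $K_t\to K^*$ and $\lambda_{\min}(H_t)\ge t^{\kappa/2+\epsilon}$ for all large $t$. On this event, $\hat\theta_t\to\theta$.

By a countable covering, we may restrict $\theta$ to a small neighborhood of a plant $\theta^\circ$ with nonzero entries. For a constant step size, we take $\theta^\circ$ to satisfy the condition on $\gamma$. Constants may now depend on $\theta^\circ$. Put $k^\circ=k(\theta^\circ)$.

For small $\rho$ and a large deterministic $t_1$, stop at the first $t\ge t_1$ at which one of the following observable conditions fails:
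$$|\hat\theta_t-\theta^\circ|+|K_t-k^\circ|+|\bar K-k^\circ|+\lambda/V\le\rho,$$
$$|x_t|\le L,\qquad |\varepsilon_{t-1}|\le L,\qquad \rho\le V/t\le1/\rho,\qquad \lambda\ge t^{\kappa/2+\epsilon}.$$
It suffices to show that, for every large $t_1$, stopping occurs almost surely.

The cost has positive second derivative at its minimizer. Hence, before stopping,
$$|K_{t+1}-k(\hat\theta_{t+1})|\le(1-c\eta_t)\,|K_t-k(\hat\theta_{t+1})| . \tag{B.1}$$
For $\kappa=0$, this uses $\gamma J''(K^*)<2$. Certainty equivalence satisfies (B.1) with $\eta_t=1$. We use no other property of the gain update.

*Step 3 (coordinates).* Let $v=(-\bar K,1)^\top$ and $M(K)=(1,K)^\top$. The adjugate of $H=H_t$ satisfies
$$\operatorname{adj}(H)M(K)=V(K-\bar K)v+\lambda e_1 .$$
Evaluating $k$ and $\nabla k$ at $\hat\theta_t$, define
$$\beta=\nabla k\cdot v,\qquad \xi=\nabla k\cdot\operatorname{adj}(H)M(k),\qquad \psi=V(K_t-k),\qquad \phi=\lambda^2/V .$$
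A change of the model in the direction $(-k^\circ,1)$ leaves the closed-loop matrix under $k^\circ$ fixed. Implicit differentiation of (2.1) thus gives $\beta=\beta^\circ+O(\rho)$, where $\beta^\circ=-N_*/J''(K^*)\neq0$ is evaluated at $\theta^\circ$.

Let $\alpha=9/10$ and $\sigma^2=(1-\alpha)(\beta^\circ)^2/2$, with $\sigma>0$. Set
$$D=(\xi^2+\sigma^2\psi^2+\phi^2)^{1/2},\qquad Z=(|\xi|+|\psi|+\lambda)^2/V .$$
Since $|\xi|+|\psi|\le C\rho V$, we have $Z\le C\rho D+2\phi$. For $q=H^{-1}M(K_t)$, the definitions give
$$\nabla k\cdot q=\frac{\xi+\beta\psi}{\lambda V},\qquad \lambda^2|q|^2+|k-\bar K|^2+|K_t-\bar K|^2\le\frac{CZ}{V}. \tag{B.2}$$

*Step 4 (update of the model).* First replace $\hat\theta_t$ by $\hat\theta_t+\varepsilon xq^\top$, keeping $H$ and $K_t$ fixed. Mark the result by a tilde. As a function of the model, $\xi$ has gradient $\beta V\nabla k+O(\sqrt{VZ})$ and Hessian $O(V)$. By (B.2),
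$$\begin{aligned}\tilde\xi-\xi&=\frac{\varepsilon x}{\lambda}\big[\beta(\xi+\beta\psi)+O(Z)\big]+O\Big(\frac{\varepsilon^2x^2Z}{\lambda^2}\Big),\\ \tilde\psi-\psi&=-\frac{\varepsilon x}{\lambda}(\xi+\beta\psi)+O\Big(\frac{\varepsilon^2x^2Z}{\lambda^2}\Big),\end{aligned}$$
where the square bracket is $\mathcal F_t$-measurable.

Let $\mathbb E'$ be conditional expectation restricted to the symmetric event $|\varepsilon|\le\log(t+1)$. On this event, both increments are $o(D)$. A Taylor expansion gives
$$\mathbb E'\tilde D^\alpha\le D^\alpha\Big(1+\Theta\,\frac{x^2\,\mathbb E'\varepsilon^2}{\lambda^2}\Big),\qquad\Theta\le C . \tag{B.3}$$
At $(\xi,\psi,\phi)=(\pm1,0,0)$, the Hessian of $D^\alpha$ in $(\xi,\psi)$ is $\alpha\operatorname{diag}(\alpha-1,\sigma^2)$. Therefore, if $\max\{\sigma|\psi|,\phi\}\le\epsilon_0D$, we can take
$$\Theta=\tfrac\alpha2\big[\sigma^2-(1-\alpha)(\beta^\circ)^2\big]+C(\epsilon_0+\rho)+o(1)<0, \tag{B.4}$$
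provided that $\epsilon_0$ and $\rho$ are small.

*Step 5 (update of the data matrix and the gain).* The adjugate is linear on $2\times2$ matrices, and
$$\operatorname{adj}(d_td_t^\top)M(K)=x^2(K-K_t)(-K_t,1)^\top .$$
Together with (B.1), this gives
$$|\xi_{t+1}-\tilde\xi|\le Cx^2|\tilde\psi|/V,\qquad |\psi_{t+1}|\le(1-c\eta_t)(1+x^2/V)|\tilde\psi| .$$
Furthermore,
$$\lambda_{t+1}-\lambda\le x^2(K_t-\bar K)^2\le Cx^2Z/V, \tag{B.5}$$
so that $\phi_{t+1}\le\phi+C\rho x^2D/V$. Since $\kappa<1$, we have $x^2/(\eta_tV)\to0$. Young's inequality now yields
$$D_{t+1}^2\le\tilde D^2(1+C\rho x^2/V)-c\eta_t\tilde\psi^2 . \tag{B.6}$$

*Step 6 (the information stays bounded).* Let $W_t=D^\alpha V^{-1/100}$ before stopping, and $W_t=0$ afterwards. Since $V_{t+1}=V(1+x^2/V)$, the power of $V$ absorbs the growth factor in (B.6) for small $\rho$. There are three cases.

- If $\max\{\sigma|\psi|,\phi\}\le\epsilon_0D$, the drift of $W$ is nonpositive by (B.4).
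- If $\sigma|\psi|>\epsilon_0D$, then (B.6) supplies a factor $1-c\epsilon_0^2\eta_t$. It outweighs the growth in (B.3), because $L^2/\lambda^2=o(\eta_t)$.
- If $\phi>\epsilon_0D$, the drift is $O(L^2\phi^\alpha/\lambda^2)=O(L^2t^{-\alpha})$.

Hence $\mathbb E[W_{t+1}\mid\mathcal F_t]\le W_t+O(L^2t^{-9/10})$. By the Robbins–Siegmund theorem [24], $t^{-11/100}W_t$ is almost surely bounded.

If stopping never occurs, it follows that $D=O(t^{1/5})$. Since $\lambda^2/V\le D$, we get $\lambda=O(t^{3/5})$. Then (B.5) gives
$$(\lambda_{t+1}-\lambda)/\lambda=O(L^2t^{-7/5}),$$
which is summable. So $\lambda$ is bounded, contrary to $\lambda\ge t^{\kappa/2+\epsilon}$. This proves the first inequality in (4.1).

*Step 7 (regret).* Let $v_T$ be a unit eigenvector of $H_T$ for its smallest eigenvalue. On $\{K_t\to K^*\}$, its direction converges to that of $(-K^*,1)$. Since $\beta^\circ\neq0$, there is a ball $\mathcal O$ around $\theta^\circ$ on which $|\nabla k\cdot v|\ge c$ for all unit vectors $v$ in a symmetric neighborhood $\mathcal V$ of the direction $(-k^\circ,1)$.

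Let $\tilde K_T$ be the average of $K_{t_0},\dots,K_{T-1}$. Condition on $\mathcal F_T$ and on the component of $\theta$ orthogonal to $v_T$. The remaining component has density at most $C\lambda_{\min}(H_T)^{1/2}$. If $v_T\in\mathcal V$, then $k$ is monotone along this line inside $\mathcal O$, with slope at least $c$ in absolute value. Therefore, for any $\epsilon>0$,
$$\mathbb Q\Big(\theta\in\mathcal O,\ v_T\in\mathcal V,\ |k(\theta)-\tilde K_T|\le T^{-\epsilon}\lambda_{\min}(H_T)^{-1/2}\Big)\le CT^{-\epsilon}.$$
These probabilities are summable over $T=2^j$. By (2.2) and Jensen's inequality, $\mathcal R_T\ge c(T-t_0)|\tilde K_T-K^*|^2$. Thus, almost surely on $\{K_t\to K^*\}$ with $\theta$ near $\theta^\circ$,
$$\mathcal R_T\,\lambda_{\min}(H_T)\ge cT^{1-2\epsilon}\qquad\text{for all large }T=2^j .$$
Since $H_t$ is monotone, the first inequality in (4.1) also holds along powers of two. Letting $\epsilon\downarrow0$ proves the second. ∎

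## References

[1] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. ICML, 2018.

[2] F. Zhao, A. Chiuso, F. Dörfler. Policy gradient adaptive control for the LQR: Indirect and direct approaches. arXiv:2505.03706.

[3] L. Sforni, G. Carnevale, I. Notarnicola, G. Notarstefano. Stability-certified on-policy data-driven LQR via recursive learning and policy gradient. arXiv:2403.05367.

[4] A. Bhole, M. Mahmoudi Filabadi, G. Crevecoeur, T. Lefebvre. KL-regularized policy iteration for adaptive LQR: Gain updates and probing from one policy improvement. arXiv:2611.12741.

[5] B. Song, S. Weissmann, M. Staudigl, A. Iannelli. Biased stochastic gradient descent under local geometry, with application to data-driven LQR. arXiv:2602.18933.

[6] W. Lin, P. R. Kumar, T. I. Seidman. Will the self-tuning approach work for general cost criteria? Systems & Control Letters, 1985.

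[7] J. W. Polderman. On the necessity of identifying the true parameter in adaptive LQ control. Systems & Control Letters, 1986.

[8] T. L. Lai, H. Robbins. Iterated least squares in multiperiod control. Advances in Applied Mathematics, 1982.

[9] A. V. den Boer, B. Zwart. Simultaneously learning and optimizing using controlled variance pricing. Management Science, 2014.

[10] M. C. Campi, P. R. Kumar. Adaptive linear quadratic Gaussian control: The cost-biased approach revisited. SIAM J. Control Optim., 1998.

[11] Y. Abbasi-Yadkori, C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. COLT, 2011.

[12] M. Bartos, B. D. Lee, L. Treven, A. Krause, F. Dörfler, M. N. Zeilinger. Optimistic online LQR via intrinsic rewards. arXiv:2603.28938.

[13] H. Mania, S. Tu, B. Recht. Certainty equivalence is efficient for linear quadratic control. NeurIPS, 2019.

[14] M. Simchowitz, D. J. Foster. Naive exploration is optimal for online LQR. ICML, 2020.

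[15] Z. Liu. Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

[16] L. Vignola, M. Zeilinger, B. D. Lee. Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.

[17] M. A. Pinsky, V. Wihstutz. Lyapunov exponents of nilpotent Itô systems. Stochastics, 1988.

[18] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes.* MIT Press, 1984.

[19] J. Sternby. On consistency for the method of least squares using martingale theory. IEEE Trans. Automatic Control, 1977.

[20] P. R. Kumar. Convergence of adaptive control schemes using least-squares parameter estimates. IEEE Trans. Automatic Control, 1990.

[21] J. Bu, A. Mesbahi, M. Fazel, M. Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921.

[22] A. Beck, L. Tetruashvili. On the convergence of block coordinate descent type methods. SIAM J. Optim., 2013.

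[23] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[24] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
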